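# Penalized Langevin dynamics with vanishing penalty: a short proof by polarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karagulyan and Dalalyan bounded the Wasserstein-2 distance between a log-concave distribution on $\mathbb R^p$ and a Langevin diffusion whose potential carries a decreasing quadratic penalty. We give a short proof of their theorem from a single inequality for two diffusions driven by the same noise. For two stationary diffusions, this inequality bounds the bias caused by the penalty. At an instant when the two penalties agree, it gives the contraction. The proof needs no relative entropy, no transportation cost inequality and no estimate involving the Lipschitz constant of the gradient. The constant 11 of the original bound becomes 3 in one term and at most 6 in the other.

## 1 Introduction

Langevin diffusions are a basic tool for sampling from a density
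$$\pi(\theta)\propto \exp(-f(\theta)),\qquad \theta\in\mathbb R^p .$$
Following Karagulyan and Dalalyan (2020), we say that a twice differentiable potential $f$ is $(m,M)$-SCGL, for $M\ge m\ge0$, when $m\mathbf I_p\preceq\nabla^2f\preceq M\mathbf I_p$ everywhere. The Langevin diffusion then contracts in Wasserstein distance at rate $m$, which gives no convergence when $m=0$. To restore contraction, those authors introduced the penalized Langevin dynamics
$$dL_t=-\big(\nabla f(L_t)+\alpha(t)L_t\big)\,dt+\sqrt2\,d\mathbf W_t. \tag{PLD}$$
Here $\mathbf W$ is a standard Wiener process and $\alpha:[0,\infty)\to[0,\infty)$ is called the penalty factor. Their main theorem bounds the distance from the law of $L_t$ to $\pi$ in terms of $m$, $\alpha$ and the second moment of $\pi$.

Their proof follows the distance from the law of $L_t$ to the equilibrium associated with the current penalty. It combines three separate estimates:

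1. a bound on the motion of this equilibrium, from Talagrand's transportation inequality and an expansion of a Kullback–Leibler divergence;
2. the contraction of an auxiliary diffusion in which the penalty is frozen;
3. a bound on the error caused by freezing, from the Lipschitz continuity of $\nabla f$ and the integral Gronwall inequality.

We follow the same distance, but replace all three estimates by one consequence of the polarization identity
$$2\langle x-y,\,ax-by\rangle=(a+b)\|x-y\|^2-(b-a)\big(\|x\|^2-\|y\|^2\big). \tag{1}$$
When $x$ and $y$ are coupled diffusions with penalties $a$ and $b$, the last term measures the mismatch between the penalties. Its expectation depends only on the two marginal laws, so nothing needs to be known about their joint law.

Section 2 states the theorem, and Section 3 explains the idea in the noiseless case. Section 4 discusses earlier work and Section 5 concludes. The theorem is proved in Section 6, and its lemmas in Appendix A.

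We write $\|\cdot\|$ for the Euclidean norm and $\mu_k(\nu)=\int\|\theta\|^k\,\nu(d\theta)$. All these moments are finite when $\nu$ is log-concave. The distance $W_2(\nu,\nu')$ is the minimum of $(\mathbf E\|X-Y\|^2)^{1/2}$ over pairs with $X\sim\nu$ and $Y\sim\nu'$. For $\gamma\ge0$, we denote by $\pi_\gamma$ the probability density proportional to $\exp(-f(\theta)-\gamma\|\theta\|^2/2)$, so that $\pi_0=\pi$.

## 2 Convergence of penalized Langevin dynamics

Throughout, $L_0=0$ and $\nu_t$ is the law of $L_t$.

**Theorem 1.** *Let $\pi$ be a probability density whose potential is $(m,M)$-SCGL, with $m\ge0$ and $M>0$. Let $\alpha:[0,\infty)\to[0,\infty)$ be non-increasing and differentiable, with $m+\alpha(t)>0$ for all $t$. Put $\beta(t)=\int_0^t(m+\alpha(s))\,ds$. Then, for every $t\ge0$,*
$$
W_2(\nu_t,\pi)\le\sqrt{\mu_2(\pi)}\,e^{-\beta(t)}
+3\mu_2(\pi)\int_0^t\frac{|\alpha'(s)|\,e^{\beta(s)-\beta(t)}}{\sqrt{m+\alpha(s)}}\,ds
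+6\mu_2(\pi)\big(\sqrt{m+\alpha(t)}-\sqrt m\big). \tag{2}
$$

Since $\sqrt{m+\alpha}-\sqrt m\le\alpha/\sqrt{m+\alpha}$, this implies Theorem 1 of Karagulyan and Dalalyan (2020):
$$
W_2(\nu_t,\pi)\le\sqrt{\mu_2(\pi)}\,e^{-\beta(t)}
+11\mu_2(\pi)\bigg\{e^{-\beta(t)}\int_0^t\frac{|\alpha'(s)|\,e^{\beta(s)}}{\sqrt{m+\alpha(s)}}\,ds+\frac{\alpha(t)}{\sqrt{m+\alpha(t)}}\bigg\}. \tag{3}
$$

Two details of the statement in their arXiv version deserve mention. First, it prints $e^{\beta(t)}$ before the integral, while their proof gives the smaller factor $e^{-\beta(t)}$. Inequality (2) implies both versions. Second, the condition $\alpha\ge0$ belongs to their definition of the dynamics but is not repeated in their theorem. It cannot be dropped, because a constant $\alpha\in(-m,0)$ makes the right side of (3) negative for large $t$.

For the penalty factor that they recommend, (2) takes the following form.

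**Proposition 1.** *If $m=0$ and $\alpha(t)=1/(A+2t)$ with $A>0$, then*
$$W_2(\nu_t,\pi)\le\frac{\sqrt{A\mu_2(\pi)}+3\mu_2(\pi)\big(2+\log(1+2t/A)\big)}{\sqrt{A+2t}}.$$

Indeed, $e^{\beta(t)}=\sqrt{1+2t/A}$, and the integrand in (2) equals $2(A+2s)^{-1}(A+2t)^{-1/2}$.

## 3 The counterpart in optimization

This section only motivates the proof. For $\gamma>0$, let $x_\gamma$ minimize $f+\gamma\|\cdot\|^2/2$, so that $\nabla f(x_\gamma)=-\gamma x_\gamma$. The $m$-convexity of $f$ gives $\langle x_a-x_b,\,ax_a-bx_b\rangle\le-m\|x_a-x_b\|^2$. By (1), this reads
$$(2m+a+b)\|x_a-x_b\|^2\le(b-a)\big(\|x_a\|^2-\|x_b\|^2\big).$$
The motion of the vector $x_\gamma$ is thus controlled by that of the number $\|x_\gamma\|^2$.

In Appendix A.3 we replace the two stationary points by two stationary diffusions. Their common noise cancels, and the same computation gives
$$(2m+a+b)\,W_2^2(\pi_a,\pi_b)\le(b-a)\big(\mu_2(\pi_a)-\mu_2(\pi_b)\big). \tag{4}$$
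The right side is easy to bound, because the derivative of $\gamma\mapsto\mu_2(\pi_\gamma)$ is minus one half of the variance of $\|\theta\|^2$ under $\pi_\gamma$.

## 4 Prior work and outlook

The only earlier proof of (3) known to us is that of Karagulyan and Dalalyan (2020). We keep from it the comparison with the moving equilibrium $\pi_{\alpha(t)}$, the differentiation of $\mu_2(\pi_\gamma)$, and the use of a comparison between fourth and second moments. None of its lemmas is assumed. Habring and Zach (2026) and Xin et al. (2026) treat more general moving targets in Kullback–Leibler and Rényi divergence. Their bounds rely on log-Sobolev inequalities and involve an initial divergence, which is infinite for a Dirac mass.

In optimization, tracking the penalized minimizers is a classical method (Attouch and Cominetti, 1996). Expanding inner products into squared norms is also familiar in the study of Tikhonov regularization; see, for instance, Cominetti et al. (2008).

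Coupling two processes in order to compare their invariant laws is well established too (Huggins and Zou, 2017; Biswas and Mackey, 2021). The usual estimate uses the norm of the difference of the drifts. Here it gives $W_2(\pi,\pi_b)\le b\sqrt{\mu_2(\pi)}/(m+b)$, which for $m=0$ does not tend to zero with $b$. Our observation is that using (1) in its place makes the coupling accurate enough for the whole theorem.

The inequality $\mu_4\le C\mu_2^2$ for log-concave laws goes back to Borell (1974). The original proof imports the value $C=442$ from Dalalyan et al. (2019). We include a few lines giving $C=36$, which combine symmetrization with a standard argument from reliability theory (Barlow and Proschan, 1975). We claim no novelty for this lemma. Sharp one-dimensional moment comparisons are studied by Eitan (2021) and Murawski (2022).

Karagulyan and Dalalyan suggested that global Lipschitz continuity of $\nabla f$ should be unnecessary. In our proof it serves only to guarantee the qualitative facts (F1) and (F2) below. Hence (2) holds for every continuously differentiable $m$-convex potential for which these two facts hold.

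## 5 Conclusion

The bias and the contraction of penalized Langevin dynamics are two cases of one coupling inequality. Together with an elementary moment bound, this inequality yields the theorem of Karagulyan and Dalalyan for every $m\ge0$, with smaller constants.

## 6 Proof of Theorem 1

We use three classical facts.

- **(F1)** For a continuous penalty factor and a square-integrable initial value independent of the driving noise, (PLD) has a unique strong solution. It is continuous in $\mathbb L_2$, and its law is determined by the penalty factor and the initial law (Karatzas and Shreve, 1991, Sections 5.2–5.3).
- **(F2)** For a constant penalty factor $\gamma\ge0$, the law $\pi_\gamma$ is invariant (Pavliotis, 2014, Chapter 4).
- **(F3)** Integrating a log-concave function over some of its variables gives a log-concave function of the others (Prékopa, 1973).

The next two lemmas are proved in Appendix A. The first is the coupling inequality, and the second is deduced from it.

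**Lemma 1.** *Let $X$ and $Y$ be solutions as in (F1) on $[s,\infty)$, driven by the same Wiener process, with penalty factors $a(\cdot)$ and $b(\cdot)$. Put $u(t)=\mathbf E\|X_t-Y_t\|^2$. Then $u(t)\le u(s)+\int_s^tg(v)\,dv$ for $t\ge s$, where $g$ is the continuous function*
$$g(v)=\big(b(v)-a(v)\big)\big(\mathbf E\|X_v\|^2-\mathbf E\|Y_v\|^2\big)-\big(2m+a(v)+b(v)\big)\,u(v).$$

**Lemma 2.** *For $0\le a\le b$, we have $\mu_2(\pi_b)\le\mu_2(\pi)$ and*
$$W_2(\pi_a,\pi_b)\le6\mu_2(\pi)\big(\sqrt{m+b}-\sqrt{m+a}\big).$$

Set
$$\kappa(t)=m+\alpha(t),\qquad r(t)=6\mu_2(\pi)\big(\sqrt{\kappa(t)}-\sqrt m\big),\qquad\phi(t)=W_2(\nu_t,\pi_{\alpha(t)}).$$
By Lemma 2,
$$W_2(\pi_{\alpha(t)},\pi)\le r(t),\qquad W_2(\pi_{\alpha(s)},\pi_{\alpha(t)})\le r(s)-r(t)\quad\text{for } s\le t. \tag{5}$$
The right side of (2) is $B(t)+r(t)$, where
$$B(t)=e^{-\beta(t)}\Big(\sqrt{\mu_2(\pi)}-\int_0^tr'(s)e^{\beta(s)}\,ds\Big)$$
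is positive and satisfies¹ $B'=-\kappa B-r'$. By (5) and the triangle inequality, it suffices to prove that $\phi\le B$.

The function $\phi$ is continuous by (F1) and (5), and $\phi(0)=\sqrt{\mu_2(\pi_{\alpha(0)})}\le B(0)$. Suppose that $\phi(T)>B(T)+\varepsilon$ for some $T,\varepsilon>0$. Let $s$ be the last time before $T$ at which $\phi(s)=B(s)+\varepsilon$. Then $\phi(s)>0$, and $\phi>B+\varepsilon$ on $(s,T]$.

Take $(X_s,Y_s)$ to be an optimal coupling of $\nu_s$ and $\pi_{\alpha(s)}$, independent of the driving noise. Apply Lemma 1 with $a(\cdot)=\alpha(\cdot)$ and the constant $b=\alpha(s)$. By (F1) and (F2), we have $X_t\sim\nu_t$ and $Y_t\sim\pi_{\alpha(s)}$ for $t\ge s$.

The two penalties agree at time $s$, so $g(s)=-2\kappa(s)\phi(s)^2$. As $h\downarrow0$, it follows that
$$W_2^2(\nu_{s+h},\pi_{\alpha(s)})\le u(s+h)\le\phi(s)^2\big(1-2\kappa(s)h\big)+o(h).$$
Taking square roots, with $\phi(s)>0$, and using (5), we obtain
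$$
\begin{aligned}
\phi(s+h)&\le\phi(s)\big(1-\kappa(s)h\big)-r'(s)h+o(h)\\
&=B(s+h)+\varepsilon-\varepsilon\kappa(s)h+o(h).
\end{aligned}
$$
Since $\kappa(s)>0$, this is less than $B(s+h)+\varepsilon$ for small $h>0$, contradicting the choice of $s$. Hence $\phi\le B$, and the theorem follows. ∎

¹ This is immediate if $\alpha'$ is continuous. In general, $r$ is monotone and everywhere differentiable, hence locally absolutely continuous. Integration by parts gives $B(t)=e^{-\beta(t)}\big(\sqrt{\mu_2(\pi)}+r(0)+\int_0^t\kappa re^{\beta}\big)-r(t)$, which can be differentiated at every point.

## Appendix A. Proofs of the lemmas

### A.1 Proof of Lemma 1

The noise cancels in $X-Y$, so the paths of this difference are continuously differentiable. By the $m$-convexity of $f$ and identity (1),
$$
\begin{aligned}
\frac d{dt}\|X-Y\|^2&=-2\langle X-Y,\nabla f(X)-\nabla f(Y)\rangle-2\langle X-Y,\,aX-bY\rangle\\
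&\le(b-a)\big(\|X\|^2-\|Y\|^2\big)-(2m+a+b)\|X-Y\|^2 .
\end{aligned}
$$
Integrate over $[s,t]$ and take expectations. The $\mathbb L_2$-continuity in (F1) justifies Fubini's theorem and makes $g$ continuous. ∎

### A.2 A moment inequality

**Lemma 3.** *Every log-concave probability density $\nu$ on $\mathbb R^p$ satisfies $\mu_4(\nu)\le36\,\mu_2(\nu)^2$.*

*Proof.* Let $\xi,\xi'\sim\nu$ be independent, fix a coordinate $i$, and put $D=\xi_i-\xi_i'$. The function
$$S(x)=2\,\mathbf P(D>x)=2\iint\mathbf 1\{\theta_i-\theta_i'>x\}\,\nu(\theta)\nu(\theta')\,d\theta\,d\theta'$$
is log-concave by (F3). By symmetry, $S(x)=\mathbf P(|D|>x)$ for $x\ge0$, and $S(0)=1$. Hence $S(x+y)\le S(x)S(y)$ for $x,y\ge0$. Multiplying by $xy$ and integrating gives
$$\frac{\mathbf ED^4}{24}=\int_0^\infty\frac{z^3}{6}S(z)\,dz=\int_0^\infty\!\!\int_0^\infty xy\,S(x+y)\,dx\,dy\le\Big(\frac{\mathbf ED^2}{2}\Big)^2=\operatorname{Var}(\xi_i)^2 .$$
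Jensen's inequality gives $\mathbf E(\xi_i-\mathbf E\xi_i)^4\le\mathbf ED^4$. The triangle and Cauchy–Schwarz inequalities then yield
$$\|\xi_i\|_{\mathbb L_4}^2\le\big(|\mathbf E\xi_i|+24^{1/4}\operatorname{Var}(\xi_i)^{1/2}\big)^2\le(1+\sqrt{24})\,\mathbf E\xi_i^2\le6\,\mathbf E\xi_i^2 .$$
Finally, $\sqrt{\mu_4(\nu)}=\big\|\sum_i\xi_i^2\big\|_{\mathbb L_2}\le\sum_i\|\xi_i\|_{\mathbb L_4}^2\le6\mu_2(\nu)$. ∎

### A.3 Proof of Lemma 2

Apply Lemma 1 with the constant penalty factors $a$ and $b$, starting from $X_0\sim\pi_a$ and $Y_0\sim\pi_b$. By (F2) these marginal laws never change, so $u\ge W_2^2(\pi_a,\pi_b)$ at all times. Therefore
$$0\le u(t)\le u(0)+t\Big\{(b-a)\big(\mu_2(\pi_a)-\mu_2(\pi_b)\big)-(2m+a+b)W_2^2(\pi_a,\pi_b)\Big\}.$$
Dividing by $t$ and letting $t\to\infty$ proves (4).

Since $\mu_4(\pi)<\infty$, we may differentiate under the integral sign for $\gamma\ge0$:
$$-\frac{d}{d\gamma}\mu_2(\pi_\gamma)=\tfrac12\big(\mu_4(\pi_\gamma)-\mu_2(\pi_\gamma)^2\big).$$
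The right side is nonnegative, so $\mu_2(\pi_\gamma)\le\mu_2(\pi)$. By Lemma 3, it is also at most $18\mu_2(\pi_\gamma)^2\le18\mu_2(\pi)^2$.

The distance bound is trivial for $a=b$. For $a<b$, inequality (4) now gives
$$W_2^2(\pi_a,\pi_b)\le\frac{36\mu_2(\pi)^2(b-a)^2}{2(2m+a+b)}\le\frac{36\mu_2(\pi)^2(b-a)^2}{(\sqrt{m+a}+\sqrt{m+b})^2}=36\mu_2(\pi)^2\big(\sqrt{m+b}-\sqrt{m+a}\big)^2. \qquad∎$$
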